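# A nearly tight worst-case bound on semidefinite formulations for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with $n$ bounded continuous variables, at most $K$ of which may be nonzero. Enumerating the supports gives a formulation of its convex hull of size $\binom nK$, up to a factor polynomial in the instance. We show that this is nearly optimal in the worst case. For every $\varepsilon>0$, once $K$ and $n-K$ exceed a constant depending on $\varepsilon$, some covering instance with polynomially many rows has no linear or semidefinite extended formulation of size at most $\binom nK^{1-\varepsilon}$. For $K=\lfloor n/2\rfloor$ the instance has $O(n)$ rows, and every relaxation of that size has a constant relative gap for some nonnegative cost vector. In contrast, for every covering instance, one semidefinite relaxation of size $O\big(n^{3/2}\binom nK^{1/2}\big)$ implies all critical-set inequalities. The same size suffices for the convex hull when the variables are binary and exactly $K$ of them equal one.

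*Keywords:* Cardinality constraint; Disjunctive programming; Extended formulation; Semidefinite programming; Critical-set inequality

## 1. Introduction

Given positive integers $m$, $n$ and $K$, and $N=\{1,\dots,n\}$, the *cardinality-constrained linear program* (CCLP) reads

$$\begin{aligned}\text{minimize}\quad&\sum_{j\in N}c_jx_j\\ \text{subject to}\quad&\sum_{j\in N}a_{ij}x_j\ge b_i\quad i=1,\dots,m&&(1)\\&0\le x_j\le1\quad j\in N&&(2)\\&|\{j\in N:x_j\ne0\}|\le K.&&(3)\end{aligned}$$

Constraint (3) is used, for example, to limit the number of assets in a portfolio (Bienstock, 1996). One row already makes the problem NP-hard (de Farias & Nemhauser, 2003). Two assumptions hold throughout.

**Assumption 1.** $K\le n-1$.

**Assumption 2.** All $a_{ij}$ and $b_i$ are nonnegative, and (1)–(3) is feasible.

Assumption 1 excludes ordinary linear programs. Assumption 2 is the covering setting of Bienstock (1996) and Kozyreff and de Farias (2015). It only strengthens our lower bound.

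Let $S$ be the set defined by (1)–(3), and let $P=\operatorname{conv}(S)$. The polyhedral approach to CCLP seeks tight convex relaxations of $S$, in order to avoid examining all $\binom nK$ supports. Bienstock (1996) introduced critical-set inequalities for this purpose. Kozyreff and de Farias (2015) generalized them and added lifted surrogate inequalities. Kim, Tawarmalani, and Richard (2019) derived cuts from the simplex tableau. We ask how much any relaxation can save over enumeration, even if it uses additional variables and semidefinite constraints.

The closest lower bounds concern 0-1 polytopes. By counting, some need linear formulations of size $2^{(1/2-o(1))n}$ (Rothvoß, 2013) and semidefinite formulations of size $2^{\Omega(n)}$ (Briët, Dadush, & Pokutta, 2015). Following Lee, Raghavendra, and Steurer (2015), Göös, Jain, and Watson (2018), and Kothari and Lin (2026), Pelleriti and Pokutta (2026) proved semidefinite bounds $2^{\Omega(n)}$ for explicit stable set and knapsack polytopes. These results leave the constant in the exponent undetermined. Kwan, Sauermann, and Zhao (2022) gave polytopes with $V$ vertices, in dimension $V^{o(1)}$, whose linear formulations need size $V^{1-o(1)}$.

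Here we determine the worst-case exponent for CCLP. Put $K^*=\min\{K,n-K\}$ and $\nu=n/K^*\ge2$. Our main result, Theorem 1, gives for every $\varepsilon\in(0,1)$ a constant $C$ with the following property. Whenever $K^*\ge C$, there is an instance with a 0-1 matrix and at most $K^*\nu^C$ rows for which every semidefinite formulation of $P$ has size greater than

$$\binom nK^{1-\varepsilon}.$$

The same holds for relaxations whose relative gap is at most $\nu^{-C}$ for all $c\ge0$. The relaxation is fixed before the objective is known. We claim nothing about algorithms that adapt their cuts or branching to one objective.

Continuous variables are essential to this result. For 0-1 points with $K$ ones, semidefinite programming always reduces $\binom nK$ to its square root, up to a polynomial factor.

We write $[k]=\{1,\dots,k\}$, and $\operatorname{avg}$ for a uniform average. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Projectors are orthogonal, and psd means real symmetric positive semidefinite.

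In Section 2 we give the upper bounds. In Section 3 we construct a nonnegative function that is not a sum of squares unless the squares involve almost all of its arguments. In Section 4 we encode those arguments by inner products in fixed dimension. In Section 5 we turn small psd factorizations into sums of squares. In Section 6 we combine these steps to prove Theorem 1. Section 7 lists open questions.

## 2. Elementary formulations

**Definition 1.** A *semidefinite formulation of size* $r\ge1$ of a set $R\subseteq\mathbb R^n$ expresses $R$ as an affine image of the set of $r\times r$ psd matrices satisfying given linear equations. The least such $r$ is $\operatorname{sxc}(R)$.

A linear extended formulation with $r$ nonnegative variables is the diagonal case. Our first proposition is the disjunctive formulation of Balas (1998).

**Proposition 1.** $\operatorname{sxc}(P)\le(m+2K+1)\binom nK$.

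**Proof.** For each $K$-set $J\subset N$, take a scalar $\lambda_J\ge0$ and a vector $x^J$ supported on $J$. Impose $Ax^J\ge\lambda_Jb$ and $0\le x^J_j\le\lambda_J$ for $j\in J$, where $A=(a_{ij})$. Then require $\sum_J\lambda_J=1$ and set $x=\sum_Jx^J$. □

The next proposition combines two known ideas. One is to view a set of 0-1 points as a bipartite graph (Hrubeš & Talebanfard, 2021). The other is the exactness of semidefinite relaxations on perfect graphs (Grötschel, Lovász, & Schrijver, 1986).

**Proposition 2.** *If $X\subseteq\{0,1\}^n$ is nonempty and each of its points has $K$ ones, then $\operatorname{sxc}(\operatorname{conv}X)\le2n^{3/2}\binom nK^{1/2}$.*

**Proof.** Arrange $N$ in a cycle, and slide an interval of length $\lfloor n/2\rfloor$ around it. The number of ones of $x\in X$ in the interval changes by at most one per step, and its mean lies in $((K-1)/2,K/2]$. It therefore equals $\lfloor K/2\rfloor$ at some position. Write $x=y+z$, where $y$ is the part inside that interval.

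These pairs $(y,z)$ are the edges of a bipartite graph. Its sides have at most $n\binom{\lfloor n/2\rfloor}{\lfloor K/2\rfloor}$ and $n\binom{\lceil n/2\rceil}{\lceil K/2\rceil}$ nodes. The two binomial coefficients are within a factor $n$ of each other, and their product is at most $\binom nK$. So there are at most $2n^{3/2}\binom nK^{1/2}$ nodes.

Consider the system

$$\begin{pmatrix}\operatorname{Diag}(\lambda)&T\\T^\top&\operatorname{Diag}(\mu)\end{pmatrix}\succeq0,\qquad\sum_y\lambda_y=\sum_z\mu_z=\sum_{y,z}T_{yz}=1,$$

with $T_{yz}=0$ on nonedges. Map a solution to $\sum\lambda_yy+\sum\mu_zz$. The image is convex and contains $X$.

Conversely, the quadratic form vanishes at $(\mathbf1,-\mathbf1)$, so $T$ has row sums $\lambda$. Let $Y$ be a set of left nodes with neighborhood $Y'$. Evaluating the form at $(\mathbf1_Y,-\mathbf1_{Y'})$ gives $\mu(Y')\ge\lambda(Y)$. By max-flow min-cut, some probability distribution on the edges has marginals $\lambda$ and $\mu$. The image therefore lies in $\operatorname{conv}X$. □

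**Corollary 1.** *There is a set $R\supseteq P$ with $\operatorname{sxc}(R)\le2n^{3/2}\binom nK^{1/2}+n$ that satisfies every inequality $\alpha^\top x\le\beta$ valid for $P$ with $\alpha\ge0$.*

**Proof.** Let $X$ consist of the 0-1 points of $S$ with $K$ ones. By Assumption 2, each point of $S$ is dominated by a point of $X$. Take $R=\operatorname{conv}X-\mathbb R^n_+$. □

Corollary 1 covers all generalized critical-set inequalities, and all lifted surrogate inequalities with nonnegative coefficients. The hard inequalities of Section 6 have the opposite form, $c^\top x\ge\beta$ with $c\ge0$.

For the lower bound we use the factorization theorem of Yannakakis (1991), in the semidefinite form of Gouveia, Parrilo, and Thomas (2013).

**Proposition 3.** *Let $R$ have a semidefinite formulation of size $r$. There are psd matrices $F(x)$ and $G(\psi)$ of order $r+1$ such that $\psi(x)=\operatorname{tr}(F(x)G(\psi))$ for all $x\in R$ and all affine functions $\psi$ that are nonnegative on $R$.*

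**Proof.** Restrict to the smallest face of the psd cone containing all feasible matrices. The formulation is then strictly feasible. By strong duality, $\psi$ equals $\operatorname{tr}(XG)+g_0$ on feasible matrices $X$, for some $G\succeq0$ and $g_0\ge0$. Choose a preimage $X$ of each $x$. Append a diagonal entry $1$ to $X$ and a diagonal entry $g_0$ to $G$. □

## 3. Functions that require squares of high degree

Let $\Sigma=\{-1,1\}^D$ and $q=2^D$. A point $s\in\Sigma^k$ consists of $k$ *blocks* $s_i=(s_{i1},\dots,s_{iD})$. The multilinear monomials in the bits $s_{ij}$ form an orthonormal basis of the real functions on $\Sigma^k$ under the uniform measure.

**Definition 2.** A function has *block degree* at most $d$ if each of its monomials involves at most $d$ blocks. Equivalently, it is a sum of functions of at most $d$ blocks each.

We adapt the parity lower bound of Grigoriev (2001) and Schoenebeck (2008), with a noise factor as in Kothari and Lin (2026) and Pelleriti and Pokutta (2026). We need degree almost $k$, rather than a small multiple of $k$. Beck and Impagliazzo (2013) used large alphabets for a similar purpose in resolution.

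**Proposition 4.** *For every $\theta\in(0,1)$ there is a $D$ such that the following holds for all large $k$. There are functions $f_1,\dots,f_{8k}:\Sigma^k\to\{-\frac12,\frac32\}$, each depending on at most $3D$ blocks, and a linear functional $\Lambda$, such that $f=\operatorname{avg}_wf_w$ satisfies:*

*(i) $f\ge0$ on $\Sigma^k$;*

*(ii) $\Lambda(1)=1$, $\Lambda(f)=-\frac14$, and $|\Lambda(\chi)|\le1$ for every monomial $\chi$;*

*(iii) $\Lambda(g^2)\ge-\frac1{100}\operatorname{avg}(g^2)$ whenever $g$ has block degree at most $(1-\theta)k$.*

**Proof.** For each $w\in[8k]$, choose independently a uniform triple in $[k]^3$ and a uniform sign $\beta_w$. For $Y\subseteq[8k]$, let $\partial Y$ be the set of elements occurring an odd number of times in the triples of $Y$. Put $\beta_Y=\prod_{w\in Y}\beta_w$ and $\alpha=1200^{-4}$.

For $j\le\alpha k$, the probability that some $j$ triples involve at most $7j/4$ elements is at most

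$$\binom{8k}j\binom k{\lfloor7j/4\rfloor}\Big(\frac{7j}{4k}\Big)^{3j}\le\big(300(j/k)^{1/4}\big)^j\le4^{-j}.$$

If $j$ triples involve more elements than that, at least $j/2$ elements occur exactly once. Together with Hoeffding's inequality, this shows that with probability at least $2/3-(2/e)^k$,

$$|\partial Y|\ge|Y|/2\ \text{ if }|Y|\le\alpha k,\qquad\operatorname{avg}_w\ \beta_w\!\!\prod_{i\in\partial\{w\}}\!\!z_i\le\tfrac12\ \text{ for all }z\in\{-1,1\}^k.\tag{4}$$

Fix such a choice. Put $\ell=\lceil2/\theta\rceil$ and $\mu=\alpha/(4\ell)$. Choose $0<\delta\le\min\{\mu/2,\ell^{-2}\}$ such that

$$(4e/\delta)^{2\delta}(3/4)^\mu<1.\tag{5}$$

Let $D=\lceil2/\delta^2\rceil$. Choose permutations $\rho_1,\dots,\rho_D$ of $[k]$ such that, for any sets $I,I'$ of size at least $\delta k$, some $\rho_j(I)$ meets $I'$. Random permutations fail with probability at most $4^k(1-\delta)^{\delta kD}<1$. Define

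$$z_i(s)=\prod_{j=1}^Ds_{\rho_j(i),j},\qquad\chi_Y=\prod_{i\in\partial Y}z_i,\qquad f_w=\tfrac12-\beta_w\chi_{\{w\}}.$$

Then (i) follows from (4), and $\chi_Y\chi_{Y'}=\chi_{Y\triangle Y'}$. Different $z_i$ share no bit. Hence, for $|Y|\le\alpha k$,

$$\chi_Y=1\Rightarrow Y=\emptyset,\qquad\chi_Y\text{ misses at least }\delta k\text{ blocks}\Rightarrow|Y|<2\delta k.\tag{6}$$

Set $\Lambda(\chi_Y)=(3/4)^{|Y|}\beta_Y$ for $|Y|\le\mu k$, and let $\Lambda$ vanish on all other monomials. This is well defined by (6), and (ii) holds once $\mu k\ge1$.

For (iii), let $\Omega$ be the set of monomials missing at least $\theta k$ blocks. Join two of them if their product is $\chi_Y$ for some $|Y|\le\mu k$. The matrix $(\Lambda(\chi\chi'))_{\chi,\chi'\in\Omega}$ is a direct sum over the components of this graph. It suffices to show that each summand has least eigenvalue at least $-1/100$.

Fix $\chi_0\in\Omega$. Let $\mathcal Y$ consist of the sets reachable from $\emptyset$ in steps of Hamming distance at most $\mu k$, using only sets $Y$ with $\chi_0\chi_Y\in\Omega$. The map $Y\mapsto\chi_0\chi_Y$ sends $\mathcal Y$ onto the component of $\chi_0$.

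By inclusion–exclusion, among any $\ell$ subsets of $[k]$ of size at least $\theta k$, two share at least $2k/\ell^2\ge\delta k$ elements. Apply this to the sets of missed blocks. By (6),

$$\text{no }\ell\text{ members of }\mathcal Y\text{ have all pairwise distances in }[2\delta k,\alpha k].\tag{7}$$

Suppose that a member of $\mathcal Y$ has size greater than $2(\ell-1)\mu k$. A path to it contains sets $Y_j$ with $(2j-1)\mu k<|Y_j|\le2j\mu k$ for $j=1,\dots,\ell-1$. Together with $\emptyset$, these contradict (7). So all distances in $\mathcal Y$ are at most $(\alpha-4\mu)k$.

By (6), the map is therefore injective. Moreover, the $(Y,Y')$ entry of the summand is

$$\beta_Y\beta_{Y'}(3/4)^{|Y\triangle Y'|}\tag{8}$$

when $|Y\triangle Y'|\le\mu k$, and zero otherwise. By (7), fewer than $\ell$ balls of radius $2\delta k$ cover $\mathcal Y$. Thus $|\mathcal Y|\le\ell(4e/\delta)^{2\delta k}$.

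The matrix with all entries given by (8) is psd. Indeed, up to conjugation by signs, it is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&3/4\\3/4&1\end{smallmatrix}\right)$. The summand differs from it in norm by at most $|\mathcal Y|(3/4)^{\mu k}$. This tends to zero by (5). □

## 4. Labels from inner products

We now attach random labels to $L$ points by means of one inner product. The dimension must not grow with $L$, since each coordinate will consume part of the cardinality bound. That inner products of small dimension can behave randomly at fine scales was shown by Hatami, Hosseini, and Lovett (2020).

**Proposition 5.** *Let $|\Sigma|=q\ge2$, let $t\ge2$ be an integer, and let $\gamma\in(0,1)$. There are an integer $d$ and disjoint compact sets $I_s\subset[0,\frac14]$, $s\in\Sigma$, such that the following holds for all large $L$. There are vectors $u_1,\dots,u_L\in\{0,\dots,L\}^d$ and a random pair $(v,\lambda)$, with $v\in[-L,L]^d$ and $\lambda:[L]\to\Sigma\cup\{*\}$, such that:*

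*(i) $\lambda(p)=s\in\Sigma$ implies $u_p^\top v\in I_s$;*

*(ii) $\Pr[\lambda(p)=s]$ has the same value $\pi\ge L^{-\gamma}$ for all $p\in[L]$ and $s\in\Sigma$;*

*(iii) for any $j\le t$ distinct points $p_1,\dots,p_j$, the probability $\Pr[\lambda(p_1)=s_1,\dots,\lambda(p_j)=s_j]$ varies by at most $L^{-2t}$ as $(s_1,\dots,s_j)$ ranges over $\Sigma^j$.*

**Proof.** Put $\kappa=\lceil2(t+1)/\gamma\rceil$, $d=t\kappa$ and $J=(2t+3)\kappa$. Implied constants depend only on $q$, $t$ and $\gamma$.

The sets $I_s$ come from Prouhet's classical partition. Identify $\Sigma$ with $\{0,\dots,q-1\}$. Let $T_s$ contain the integers in $[0,q^J)$ whose base-$q$ digit sum is $s$ modulo $q$. For each $q$th root of unity $\omega\ne1$, the polynomial

$$\sum_s\omega^s\sum_{j\in T_s}X^j=\prod_{i=0}^{J-1}\sum_{a=0}^{q-1}\omega^aX^{aq^i}$$

vanishes to order at least $J$ at $X=1$. Hence $\sum_{j\in T_s}j^i$ is independent of $s$ for $i<J$. Put

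$$I_s=\frac1{4q^J}\bigcup_{j\in T_s}\big[j,\,j+\tfrac12\big].$$

Every polynomial of degree below $J$ has the same integral over all the $I_s$. By Taylor's theorem, a normal variable with any mean and standard deviation $\sigma$ lies in $I_s$ and in $I_{s'}$ with probabilities differing by $O(\sigma^{-J-1})$.

Choose a prime $\rho\in[L^{1/\kappa},2L^{1/\kappa}]$ and distinct elements $\zeta_1,\dots,\zeta_L$ of the field of order $\rho^\kappa$. Let $u_p\in\{0,\dots,\rho-1\}^d$ list the coordinates of $(1,\zeta_p,\dots,\zeta_p^{t-1})$ over the prime field. Any $t$ of these vectors are independent modulo $\rho$, and hence over $\mathbb R$. Their Gram determinants are positive integers. So each $u_p$ has distance at least $(\sqrt d\,\rho)^{1-t}$ from the span of any $t-1$ others.

Let $v$ have independent centered normal entries of standard deviation $\rho^t$. Given at most $t-1$ of the other inner products, $u_p^\top v$ is normal with standard deviation $\Omega(\rho)$. Give $p$ the provisional label $s$ if $u_p^\top v\in I_s$, and the label $*$ if there is no such $s$. If $\|v\|_\infty>L$, reset $v$ to zero and all labels to $*$. This has probability $e^{-\Omega(L)}$.

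Changing one label at a time shows that the provisional labels satisfy (iii) with error $O(\rho^{-J})=O(L^{-2t-3})$. The probability $\pi_{ps}$ that $p$ has provisional label $s$ is $\Omega(\rho^{-t-1})=\Omega(L^{-\gamma/2})$.

Let $\pi=\min_{p,s}\pi_{ps}$. Independently for each $p$, keep a provisional label $s$ with probability $\pi/\pi_{ps}$, and otherwise replace it by $*$. Then (i) and (ii) hold. The ratio $\pi/\pi_{ps}$ varies with $s$ by $O(L^{-2t-3}/\pi)=O(L^{-2t-2})$, so (iii) holds as well. □

**Example 1.** For $q=2$ and $J=3$, the partition is $T_0=\{0,3,5,6\}$ and $T_1=\{1,2,4,7\}$. Each class has four elements, sum $14$, and sum of squares $70$.

## 5. From factorizations to sums of squares

In this section we fix $\theta\in(0,\frac1{10})$, a set $\Sigma$ of size $q$, a reference label $o\in\Sigma$, and an even integer $t\ge12/\theta^2$. We assume that $L$ is large in terms of $\theta$, $q$ and $t$ only.

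**Definition 3.** A random labeling $\lambda:[L]\to\Sigma\cup\{*\}$ is *balanced* if it satisfies Proposition 5(iii).

We first show that a subspace spread over many points rarely distinguishes one label from another. The moment estimate follows the method of Buchholz (2001) and does not depend on the dimension.

**Proposition 6.** *Let $\lambda$ be balanced, and let $\Pi_1,\dots,\Pi_L$ be projectors summing to the identity. Let $Z$ be a fixed projector with $\|Z\Pi_pZ\|\le L^{-\theta}$ for all $p$. Put*

$$W_s=\sum_{p:\lambda(p)=s}\Pi_p,\qquad H=\sum_{s\in\Sigma}\big(Z(W_s-W_o)Z\big)^2.$$

*The projector $Z''$ onto the eigenspaces of $H$ with eigenvalue above $L^{-\theta/2}$ satisfies $\mathbb EZ''\preceq L^{-2/\theta}I$.*

**Proof.** Obtain $\lambda'$ from $\lambda$ by replacing each label other than $*$ with an independent uniform element of $\Sigma$. Define $H'$ accordingly. The expansion of $H^{t/2}$ has $O(L^t)$ terms, each a product of $t$ label indicators times a matrix of norm at most one. Since $\lambda$ is balanced,

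$$\|\mathbb EH^{t/2}-\mathbb E(H')^{t/2}\|=O(L^{-t}).$$

Condition on $T=\{p:\lambda(p)\ne*\}$, and put $C_p=Z\Pi_pZ$. The vectors $(\mathbf1[\lambda'(p)=s]-\mathbf1[\lambda'(p)=o])_{s\in\Sigma}$, $p\in T$, are independent, identically distributed and centered. By the moment–cumulant formula, the conditional mean of $(H')^{t/2}$ is a combination, with bounded coefficients, of $O(1)$ sums

$$\sum_{(p_B)\in T^{\mathcal P}}C_{p_{B(1)}}\cdots C_{p_{B(t)}}.\tag{9}$$

Here $\mathcal P$ is a partition of $[t]$ without singletons, and $B(i)$ is the class containing $i$.

Read (9) from right to left. Attach a tensor factor $\mathbb R^T$, with standard basis $(\mathbf e_p)$, to each class from its first position to its last. Then (9) is a composition of $t$ maps. Up to identity factors, these are

$$\sum_p\mathbf e_p\otimes C_p,\qquad\sum_p\mathbf e_p\mathbf e_p^\top\otimes C_p,\qquad\sum_p\mathbf e_p^\top\otimes C_p$$

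at first, intermediate and last positions, respectively. Each has norm at most $L^{-\theta/2}$, because $\sum_pC_p^2\preceq L^{-\theta}\sum_pC_p\preceq L^{-\theta}I$. Consequently $\|\mathbb EH^{t/2}\|=O(L^{-\theta t/2})$.

Finally, $Z''\preceq L^{\theta t/4}H^{t/2}$ and $\theta t/4\ge3/\theta$, which gives the claim. □

Passing from psd factorizations to sums of squares is the strategy of Lee et al. (2015). Separating concentrated from spread coordinates is familiar from Göös, Lovett, Meka, Watson, and Zuckerman (2016). The version below loses almost nothing in the exponent, because each concentrated coordinate is charged a factor $L^{1-\theta}$.

**Proposition 7.** *Let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ consist of independent balanced labelings, and let $\mathbf p\in[L]^k$ be uniform and independent of them. Let $F(\mathbf p)$ and $G(\boldsymbol\lambda)$ be psd matrices of order $r\le L^k$ such that*

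$$\operatorname{avg}F\preceq I,\qquad\|F(\mathbf p)\|\le L^{(1-5\theta)k},\qquad\operatorname{tr}G(\boldsymbol\lambda)\le\Gamma$$

*for all $\mathbf p$ and $\boldsymbol\lambda$. For $s\in\Sigma^k$, define*

$$h(s)=\mathbb E\Big[\operatorname{tr}\big(F(\mathbf p)G(\boldsymbol\lambda)\big)\prod_{i=1}^k\mathbf1[\lambda_i(p_i)=s_i]\Big].$$

*Then some sum $\sigma$ of squares of functions of block degree at most $(1-\theta)k$ satisfies $|h(s)-\sigma(s)|\le\Gamma L^{-\theta^2k/10}$ for all $s$.*

**Proof.** Let $\mathcal H=\bigoplus_{\mathbf p}\mathbb R^r$, and let $\Pi_{i,p}$ project onto the summands with $p_i=p$. Put $W_{i,a}=\sum_{p:\lambda_i(p)=a}\Pi_{i,p}$ for $a\in\Sigma$. Define $V:\mathbb R^r\to\mathcal H$ by $V\xi=(L^{-k/2}F(\mathbf p)^{1/2}\xi)_{\mathbf p}$. Then $\|V\|\le1$ and

$$h(s)=\mathbb E\,\|W_{k,s_k}\cdots W_{1,s_1}VG^{1/2}\|_F^2.\tag{10}$$

For a matrix $X$ on $\mathcal H$, let $\mathcal D_i(X)$ keep the $(\mathbf p,\mathbf p')$ submatrices with $p_j=p'_j$ for all $j>i$, and set the others to zero. Call $X$ *$i$-diagonal* if $\mathcal D_i(X)=X$. For such $X$ we have $\mathcal D_i(XYX^\top)=X\mathcal D_i(Y)X^\top$.

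For $i=0,\dots,k$ we construct maps $A_{\tau,s}:\mathbb R^r\to\mathcal H$, indexed by words $\tau\in\{0,1,2,3\}^i$ and $s\in\Sigma^i$. Their randomness comes only from $\lambda_1,\dots,\lambda_i$, and $A_{\tau,s}$ does not depend on $s_j$ when $\tau_j=0$. Write $|\tau|_l$ for the number of letters $l$ in $\tau$. We maintain four properties:

(a) $\sum_\tau A_{\tau,s}=O_sW_{i,s_i}\cdots W_{1,s_1}V$ for some orthogonal $i$-diagonal matrix $O_s$;

(b) $\|A_{\tau,s}\|^2\le L^{-\theta|\tau|_1/4}$;

(c) $\mathbb E\|A_{\tau,s}\|_F^2\le rL^{-2|\tau|_2/\theta}$;

(d) $\sum_{\tau,s}L^{(1-\theta)|\tau|_3}\,\mathcal D_i(A_{\tau,s}A_{\tau,s}^\top)\preceq\beta_iI$, where $\beta_i=(4qL)^iL^{-5\theta k}$.

For $i=0$, the single map $V$ has these properties. Suppose that stage $i-1$ is complete, and put

$$B=\sum_{\tau,s}L^{(1-\theta)|\tau|_3}\,\mathcal D_i(A_{\tau,s}A_{\tau,s}^\top),$$

summing over words of length $i-1$. By (d), $\sum_p\Pi_{i,p}B\Pi_{i,p}\preceq\beta_{i-1}I$. Since $B$ is psd, the Cauchy–Schwarz inequality gives $B\preceq L\beta_{i-1}I$.

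Let $Z$ project onto the eigenspaces of $B$ with eigenvalue above $L^\theta\beta_{i-1}$. Then $Z\preceq B/(L^\theta\beta_{i-1})$, so

$$\|Z\Pi_{i,p}Z\|=\|\Pi_{i,p}Z\Pi_{i,p}\|\le L^{-\theta}.$$

The projector $Z$ is independent of $\lambda_i$. Apply Proposition 6, conditionally on the earlier labelings, to obtain $Z''$. Its range lies in that of $Z$, so $Z'=Z-Z''$ is a projector. By the definition of $Z''$,

$$\|Z'(W_{i,a}-W_{i,o})Z'\|\le L^{-\theta/4}\qquad(a\in\Sigma).$$

Put $T_a=(Z'W_{i,a}Z')^{1/2}$. For psd matrices, $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|$ (Bhatia, 1997, Section X.1). Hence $\|T_a-T_o\|^2\le L^{-\theta/4}$.

All these matrices are $i$-diagonal. Polar decomposition within each diagonal submatrix gives an orthogonal $i$-diagonal matrix $U_a$ with $U_aW_{i,a}Z'=T_a$. Define

$$X_{0,a}=T_o,\quad X_{1,a}=T_a-T_o,\quad X_{2,a}=U_aW_{i,a}Z'',\quad X_{3,a}=U_aW_{i,a}(I-Z).$$

These matrices are $i$-diagonal, have norm at most one, and sum to $U_aW_{i,a}$. The first does not depend on $a$. Set $A_{\tau l,\,sa}=X_{l,a}A_{\tau,s}$.

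Property (a) is preserved because an $(i-1)$-diagonal matrix commutes with $W_{i,a}$. Property (b) follows from the bound on $T_a-T_o$. Property (c) follows from Proposition 6 and $\|X_{2,a}A\|_F^2\le\operatorname{tr}(A^\top Z''A)$. The new left side of (d) is

$$\sum_{a\in\Sigma}\Big(\sum_{l=0}^2X_{l,a}BX_{l,a}^\top+L^{1-\theta}X_{3,a}BX_{3,a}^\top\Big).$$

Each of its $4q$ terms is at most $L\beta_{i-1}I$. For the last term this uses $(I-Z)B(I-Z)\preceq L^\theta\beta_{i-1}I$. The induction is complete.

At stage $k$, call $\tau$ *long* if it has more than $(1-\theta)k$ nonzero letters. A long word satisfies $|\tau|_1\ge\theta k$, $|\tau|_2\ge\theta k$, or $|\tau|_3\ge(1-3\theta)k$. In these cases (b), (c) and (d) bound $\mathbb E\|A_{\tau,s}\|^2$ by

$$L^{-\theta^2k/4},\qquad L^{-k},\qquad(4q)^kL^{-\theta k},$$

respectively. Let $A''_s$ be the sum of $A_{\tau,s}$ over the long words, and $A'_s$ the sum over the other words. There are $4^k$ words, so

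$$(\mathbb E\|A''_s\|^2)^{1/2}\le\eta:=(8\sqrt q)^kL^{-\theta^2k/8}.$$

For fixed $\boldsymbol\lambda$, each entry of $A'_sG^{1/2}$ has block degree at most $(1-\theta)k$ as a function of $s$. Thus $\sigma(s)=\mathbb E\|A'_sG^{1/2}\|_F^2$ is a sum of squares of the required kind. By (a) and (10), $h(s)=\mathbb E\|(A'_s+A''_s)G^{1/2}\|_F^2$ and $\|A'_s+A''_s\|\le1$. Therefore

$$|h(s)-\sigma(s)|\le\Gamma(2\eta+\eta^2)\le\Gamma L^{-\theta^2k/10}.\qquad\square$$

## 6. The lower bound

We first construct a hard configuration of $L^k$ points in dimension $O(k)$. We then realize it inside CCLP.

**Proposition 8.** *For every $\theta\in(0,\frac1{10})$ there is an integer $C_1$ such that the following holds for all integers $k,L\ge C_1$. There are a map $\phi:[L]^k\to[\frac13,\frac23]^{n_0}$, with $n_0\le C_1k$, and finitely many affine functions $\psi$ on $\mathbb R^{n_0}$ such that:*

*(i) each $\phi_j(\mathbf p)$ depends on at most $C_1$ entries of $\mathbf p$, and all values are rational with a common denominator at most $L^{C_1}$;*

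*(ii) each $\psi$ is nonnegative at every $\phi(\mathbf p)$, and the absolute values of its coefficients sum to at most $L^{C_1}$;*

*(iii) there are no psd matrices of order at most $L^{(1-6\theta)k}$ with $\operatorname{tr}(F(\mathbf p)G(\psi))=\psi(\phi(\mathbf p))+\frac1{16}$ for all $\mathbf p$ and $\psi$.*

**Proof.** Take $D$, $\Sigma$, $f$ and $\Lambda$ from Proposition 4. Fix an even $t\ge12/\theta^2$, and apply Proposition 5 with $\gamma=\theta^2/20$. Regard $f_w$ as a function of a set $J_w$ of exactly $3D$ blocks. Fix a map $\hat s:\mathbb R\to\Sigma$ equal to $s$ on a neighborhood of $I_s$ for each $s$, and apply it to vectors entrywise. Put $\eta_0=q^{-3D}/16$.

For each $w$ there is a polynomial $Q_w$ in $3D$ variables such that

$$Q_w(\xi)\ge f_w(\hat s(\xi))\ \text{ on }\mathbb R^{3D},\qquad Q_w(\xi)\le f_w(s)+\eta_0\ \text{ on }\prod_{i\in J_w}I_{s_i}.\tag{11}$$

To see this, choose a continuous majorant of $f_w\circ\hat s$ that agrees with it on these products. By the Weierstrass theorem, approximate the majorant from above within $\eta_0/2$ on $[-1,1]^{3D}$. Then add $\sum_i(2\xi_i)^{2j}$. For large $j$, this term enforces the first inequality outside the cube and is at most $\eta_0/2$ on $[0,\frac14]^{3D}$.

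There are only finitely many functions $\Sigma^{3D}\to\{-\frac12,\frac32\}$. So we may assume that all $Q_w$ have degree at most $\Delta$ and bounded coefficients, with bounds depending only on $\theta$.

Let $(v_i,\lambda_i)$, $i\in[k]$, be independent copies of the pair in Proposition 5. Define

$$\Psi(\mathbf p,\mathbf v)=\operatorname{avg}_w\,Q_w\big((u_{p_i}^\top v_i)_{i\in J_w}\big).$$

By (11) and Proposition 4(i), $\Psi\ge0$ always.

For each $w$, and each monomial $\mathfrak m$ of degree at most $\Delta$ in the entries of $(u_{p_i})_{i\in J_w}$, give $\phi(\mathbf p)$ the coordinate $(1+\mathfrak m/L^\Delta)/3$. Then $\Psi$ is an affine function of $\phi(\mathbf p)$. Its coefficients depend only on $\mathbf v$ and have absolute sum $O(L^{2\Delta})$. For each $\boldsymbol\lambda$ of positive probability, let $\psi_{\boldsymbol\lambda}$ be the conditional mean of this affine function given $\boldsymbol\lambda$. Properties (i) and (ii) hold for large $C_1$.

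Suppose that (iii) fails. Restricting to the range of $\operatorname{avg}F$ and changing basis, we may assume that $\operatorname{avg}F=I$. Then

$$\operatorname{tr}G(\psi)=\operatorname{avg}_{\mathbf p}\psi(\phi(\mathbf p))+\tfrac1{16}\le\Gamma:=L^{2\Delta+1}.$$

By Markov's inequality, $\operatorname{tr}F(\mathbf p)>L^{(1-5\theta)k}$ for at most a fraction $L^{-\theta k}$ of the points $\mathbf p$. Replace those matrices by zero. Proposition 7 now gives $h$ and $\sigma$.

For $s\in\Sigma^k$, the event that $\lambda_i(p_i)=s_i$ for all $i$ has probability $\pi^k$. Let $\bar f(s)$ be the conditional mean of $\Psi+\frac1{16}$ on this event. Under this conditioning $\mathbf p$ is still uniform. The triples $(p_i,v_i,\lambda_i)$ are still independent, and the law of the $i$th depends only on $s_i$. By (11),

$$\bar f=f+\tfrac1{16}+\operatorname{avg}_we_w,$$

where $0\le e_w\le\eta_0$ and $e_w$ depends only on the blocks in $J_w$. Each $e_w$ has at most $q^{3D}$ monomials, with coefficients at most $\eta_0$ in absolute value. Proposition 4(ii) gives

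$$\Lambda(\bar f)\le-\tfrac14+\tfrac1{16}+\tfrac1{16}=-\tfrac18.\tag{12}$$

On the conditioning event, $0\le\Psi+\frac1{16}\le2$. Hence $\bar f\le2$ and $|\pi^{-k}h-\bar f|\le2L^{-\theta k}$. Since $\pi\ge L^{-\theta^2/20}$,

$$|\pi^{-k}\sigma-\bar f|\le\zeta:=2L^{-\theta k}+L^{2\Delta+1-\theta^2k/20}.$$

The constants $q$ and $\Delta$ depend only on $\theta$. So $q^k\zeta\le1/100$ for all $k,L\ge C_1$, once $C_1$ is large. There are $q^k$ monomials in total. Proposition 4(ii) and (iii) therefore give

$$\Lambda(\bar f)\ge\Lambda(\pi^{-k}\sigma)-q^k\zeta\ge-\frac{2+\zeta}{100}-\frac1{100}>-\frac18,$$

contradicting (12). □

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds whenever $K^*=\min\{K,n-K\}\ge C$. With $\nu=n/K^*$, there is a system (1)–(3) satisfying Assumptions 1 and 2 such that:*

*(i) $m\le K^*\nu^C$, every $a_{ij}$ is $0$ or $1$, and the $b_i$ are rational with a common denominator at most $\nu^C$;*

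*(ii) if $S\subseteq R_1\cup\dots\cup R_T$ and $\sum_i\operatorname{sxc}(R_i)\le\binom nK^{1-\varepsilon}$, then some $c\ge0$ satisfies*

$$\inf\{c^\top x:x\in R_1\cup\dots\cup R_T\}<(1-\nu^{-C})\min\{c^\top x:x\in S\}.$$

*In particular, $\operatorname{sxc}(P)>\binom nK^{1-\varepsilon}$.*

**Proof.** Let $\theta=\varepsilon/16$, and take $C_1$ from Proposition 8. Choose an integer $C_2\ge(2C_1+1)/\theta$ with $2^{\theta C_2-1}\ge3C_2$. Assume that $K^*\ge C_1C_2$, and put

$$k=\Big\lfloor\frac{K^*}{C_2}\Big\rfloor,\quad K_1=\Big\lfloor\frac Kk\Big\rfloor-2C_1,\quad K_0=\Big\lfloor\frac{n-K}k\Big\rfloor,\quad L=\binom{K_0+K_1}{K_1}.$$

Then $k\ge C_1$ and $C_2\le K^*/k\le2C_2$.

We first estimate $L$. The function $\Phi(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$ is increasing in each argument and homogeneous of degree one. For positive integers $a$ and $b$,

$$\Phi(a,b)-\ln(a+b+1)\le\ln\binom{a+b}a\le\Phi(a,b).$$

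Put $\Phi_0=\Phi(K,n-K)/k$. Since $K^*\ln\nu\le k\Phi_0\le K^*\ln(e\nu)$, we have $C_2\ln\nu\le\Phi_0\le6C_2\ln\nu$. Also $K_1\ge(1-\theta)K/k$, $K_0\ge(1-\theta)(n-K)/k$, and $K_0+K_1+1\le3C_2\nu\le\nu^{\theta C_2}$. It follows that $(1-2\theta)\Phi_0\le\ln L\le\Phi_0$. Therefore

$$C_1\le L\le\nu^{6C_2},\qquad L^k\ge\binom nK^{1-2\theta}.\tag{13}$$

Take $\phi$ from Proposition 8. Divide the $n$ variables into:

- $k$ groups $N_1,\dots,N_k$, each of size $K_0+K_1$;
- $n_0$ pairs, denoted $y_j,\bar y_j$;
- a set $N'$ of $K-kK_1-2n_0\ge0$ variables;
- $n-K-kK_0\ge0$ remaining variables, which occur in no row.

List the $K_1$-subsets of $N_i$ as $N_i(1),\dots,N_i(L)$. Impose the rows

$$\sum_{l\in N_i}x_l\ge K_1,\qquad\sum_{l\in N'}x_l\ge|N'|,\qquad y_j\ge\tfrac13,\qquad\bar y_j\ge\tfrac13\tag{14}$$

for all $i$ and $j$. Let $E_j\subseteq[k]$ index the entries on which $\phi_j$ depends. For each $j$ and each choice of $(p_i)_{i\in E_j}$, also impose

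$$y_j+\sum_{i\in E_j}\ \sum_{l\in N_i\setminus N_i(p_i)}x_l\ge\phi_j(\mathbf p),\qquad\bar y_j+\sum_{i\in E_j}\ \sum_{l\in N_i\setminus N_i(p_i)}x_l\ge1-\phi_j(\mathbf p).\tag{15}$$

There are at most $k+1+2n_0(1+L^{C_1})$ rows. By (13), statement (i) holds for large $C$.

The rows (14) already require $kK_1+|N'|+2n_0=K$ nonzero variables. At a feasible point, each group is therefore the incidence vector of some $N_i(p_i)$. The variables in $N'$ equal one, and the remaining variables vanish. The rows (15) that disagree with this $\mathbf p$ hold automatically. The others say that $y\ge\phi(\mathbf p)$ and $\bar y\ge\mathbf1-\phi(\mathbf p)$. For each $\mathbf p$, let $x^{\mathbf p}$ be the point at which these bounds are equalities. Every $x^{\mathbf p}$ lies in $S$, and every point of $S$ dominates one of them.

Suppose that sets $R_1,\dots,R_T$ violate (ii). For each function $\psi(y)=g_0+\sum_jg_jy_j$ of Proposition 8, define

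$$c^\top x=\sum_j(g_j^+y_j+g_j^-\bar y_j),\qquad\hat\psi(x)=c^\top x+g_0-\sum_jg_j^-,$$

where $g_j^\pm=\max\{\pm g_j,0\}$. Then $c\ge0$ and $\hat\psi(x^{\mathbf p})=\psi(\phi(\mathbf p))\ge0$. Thus $\hat\psi\ge0$ on $S$. Since $\min_Sc^\top x\le L^{C_1}$, our supposition and (13) give

$$\hat\psi\ge-\nu^{-C}L^{C_1}\ge-\tfrac1{16}\quad\text{on every }R_i,$$

provided that $C$ is large.

Apply Proposition 3 to each $R_i$ and the functions $\hat\psi+\frac1{16}$. Assign each $x^{\mathbf p}$ to one $R_i$ containing it, and take direct sums, using zero for its factors in the other summands. This factorizes $\psi(\phi(\mathbf p))+\frac1{16}$ by psd matrices of order at most

$$2\binom nK^{1-\varepsilon}\le\binom nK^{1-8\theta}\le L^{(1-6\theta)k},$$

again for large $C$. This contradicts Proposition 8(iii). The last assertion is the case $T=1$, $R_1=P$. □

For $K=\lfloor n/2\rfloor$ we have $\nu\le3$ and $\binom nK\ge2^n/(n+1)$. Applying Theorem 1 with $\varepsilon/2$ gives the following.

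**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for each $n\ge C$, some covering CCLP with $n$ variables, $K=\lfloor n/2\rfloor$ and at most $Cn$ rows has the following property. Every relaxation with a semidefinite formulation of size at most $2^{(1-\varepsilon)n}$ has relative gap greater than $1/C$ for some $c\ge0$.*

## 7. Conclusions and further research

When $K$ and $n-K$ are large, Proposition 1 and Theorem 1 show that the worst-case exponent of $\binom nK$ is one, for both linear and semidefinite formulations. Theorem 1(ii) also applies to any branching tree that is fixed, together with its leaf relaxations, before the objective is given. If each leaf relaxation has polynomial size, the tree needs almost as many leaves as there are supports. In contrast, Corollary 1 captures all critical-set inequalities with exponent one half.

Three questions remain.

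1. Do $O(K)$ rows suffice for the lower bound when $K$ is much smaller than $n$? Our construction achieves this only when $n/K^*$ is bounded.
2. Is the exponent one half in Proposition 2 optimal?
3. Does a bound with exponent one hold for branch-and-cut with general disjunctions and cuts chosen for a single objective?
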